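# Estimation of Fisher information without estimating the score: sharp limits in convex and exponential models

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much easier it can be to estimate the Fisher information $I_f$ of a density on $[0,1]$ than its score $f'/f$, without fixing a smoothness class. Models have bounded Fisher information, accuracy is required uniformly with probability $3/4$, and the loss for the score is the squared $L^2(f)$ distance. In every closed convex model, a rate $n^{-\gamma}$ for $I_f$ implies the rate $n^{-5\gamma/6}$ for the score. For models bounded away from zero and $\gamma\le1$ it implies $n^{-5\gamma/(6-\gamma)}$. In that case closure under arithmetic or geometric midpoints suffices, which covers exponential families with convex parameter sets. Both exponents are sharp for every $\gamma\le1/2$. Conversely, in a convex model the risk for $I_f$ is bounded, up to constants, by the risk for the score plus a Hellinger modulus of continuity. It follows that the familiar $n^{-1/4}$ condition on the nuisance function is nearly necessary for root-$n$ estimation of $I_f$ in all these models.

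**Keywords** Fisher information · Score function · Minimax risk · Convex model · Exponential family · Modulus of continuity

## 1 Introduction

Let $f$ be a density on $[0,1]$ with score function $\rho_f=f'/f$ and finite Fisher information

$$I_f=\int_0^1\rho_f^2\,f. \tag{1}$$

In a location problem the score is needed to construct an efficient estimator or test, and $I_f$ says how accurate that procedure is. Estimators of $I_f$ usually pass through an estimator of the score, see e.g. Stone (1975) and Cao et al. (2020). Mielniczuk and Wojtyś (2010) select an exponential family by Schwarz's rule and average the square of the fitted score. Their motivation was to do without nonparametric estimation of $f$ and $f'$. We ask how far any method can go in this direction: can the number $I_f$ be learned in a model in which the function $\rho_f$ cannot?

Some saving is possible. For periodic densities of smoothness $\sigma\in(1,9/4]$ bounded away from zero, the optimal rate for $I_f$ is $n^{-4(\sigma-1)/(4\sigma+1)}$ (Birgé and Massart 1995; Laurent 1997). The squared error for the score has the larger order $n^{-2(\sigma-1)/(2\sigma+1)}$. The lower bounds behind these results use independent local perturbations tailored to the class. They leave open whether a model with a different structure allows a much larger saving.

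We answer this question for all closed convex models with bounded Fisher information. Let $r_n$ be the minimax absolute error for $I_f$ and $s_n$ the minimax squared $L^2(f)$ error for $\rho_f$, both at confidence level $3/4$. Let $\omega_n$ be the modulus of continuity of $I_f$ at Hellinger distance of order $n^{-1/2}$. If $I_f\le L$ on such a model, then

$$\max(\omega_n/2,\ s_N/50)\le r_n\quad\text{for }N\ge \max(2,CL^{1/5}n^{6/5}),\qquad r_{153n}\le3(\omega_n+s_n), \tag{2}$$

with an absolute constant $C$ (Theorems 1 and 3). So whenever $n$ observations reveal how much information there is, order $n^{6/5}$ observations reveal the score that extracts it.

For models bounded away from zero we prove a stronger inequality, which needs only midpoints of pairs of densities (Theorem 2). It applies to the infinite-dimensional exponential families considered by Mielniczuk and Wojtyś, with any convex parameter set on which the scores are bounded in $L^2$. The pair of rates quoted above for smoothness classes turns out to be extremal among all these models. It is no longer extremal when densities may vanish (Theorem 4).

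One consequence concerns the usual requirement that a nuisance function be estimated at rate $n^{-1/4}$ in norm. By (2), this rate for the score together with $\omega_n=O(n^{-1/2})$ suffices for root-$n$ estimation of $I_f$ in a convex model. In the other direction, root-$n$ estimation forces the rate $n^{-5/24}$ in closed convex models, and $n^{-5/22}$ in the models of Theorem 2. No bias correction of any order can go below these thresholds, and neither exponent can be raised.

The closest general results known to us are the following. Donoho and Liu (1991) showed that the Hellinger modulus determines the rate for linear functionals on convex models, and we use their construction in Theorem 3. Gerber and Polyanskiy (2022) observed a quadratic relation between the sample sizes for testing and for estimation in several classes. Jia and Polyanskiy (2025) proved one direction of it, up to a logarithm, for orthosymmetric convex sets in the Gaussian sequence model. Balakrishnan et al. (2023) proved that first-order bias correction is optimal when only the accuracy of a pilot estimator is known, whereas here the model is arbitrary and known.

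Our Lemma 1 adapts the conditioning argument of information-theoretic de Finetti theorems (Brandão and Harrow 2017; Berta et al. 2023). The passage from the least informative density of a convex set to a score that is good on the whole set is due to Huber (1964). Our estimators come from minimax theorems and depend on the model, and we make no computational claims.

Section 2 fixes notation and lists the standard tools. Section 3 contains the general inequalities, and Section 4 the examples which show that they are sharp.

## 2 Preliminaries

### 2.1 Models

Let $\mathcal D_L$ be the set of densities on $[0,1]$ such that $\sqrt f$ is absolutely continuous and $I_f=4\int((\sqrt f)')^2\le L$. We put $\rho_f=0$ where $f=0$. The set $\mathcal D_L$ is convex and compact in $L^1$, and "closed" always refers to $L^1$. For a Borel function $\psi$ let

$$\ell(f,\psi)=\int(\psi-\rho_f)^2f .$$

If $\psi\in L^2(f)$, then

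$$\ell(f,\psi)=I_f-\Lambda(\psi,f),\qquad \Lambda(\psi,f)=\int(2\psi f'-\psi^2f). \tag{3}$$

For $\psi\in\Psi=C_c^1(0,1)$ we have $\Lambda(\psi,f)=-\int(2\psi'+\psi^2)f$. This is concave in $\psi$, and affine and $L^1$-continuous in $f$. Since $\Psi$ is dense in $L^2(f)$, we have $I_f=\sup_{\psi\in\Psi}\Lambda(\psi,f)$. In particular, $I_f$ is convex in $f$.

Let $\mathcal E_M$ be the set of positive densities with $\log f$ absolutely continuous and $\|\rho_f\|^2\le M$, where $\|\cdot\|$ is the norm of $L^2[0,1]$. Its elements satisfy $e^{-\sqrt M}\le f\le e^{\sqrt M}$. Hence $\mathcal E_M\subset\mathcal D_L$ for $L=Me^{\sqrt M}$, and on $\mathcal E_M$ the loss $\ell(f,\psi)$ is equivalent to $\|\psi-\rho_f\|^2$. Conversely, every subset of $\mathcal D_L$ bounded away from zero lies in some $\mathcal E_M$.

The *midpoints* of $f,g\in\mathcal E_M$ are $(f+g)/2$ and $\sqrt{fg}/\int\sqrt{fg}$. An exponential family $f_\theta\propto\exp\sum_j\theta_jb_j$ with a convex parameter set contains the second midpoint of each pair of its elements.

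### 2.2 Minimax risks

We write $V$ for the total variation distance, $K(f,g)=\int f\log(f/g)$ and $h^2(f,g)=1-\int\sqrt{fg}$. Recall that

$$h^2\le V\le\sqrt{K/2},\qquad h^2\le K/2,\qquad V(f^{\otimes n},g^{\otimes n})\le\min\{nV(f,g),\sqrt{2n}\,h(f,g)\}.$$

Estimators use $n$ i.i.d. observations and may be randomized. For a model $\mathcal F$ define

$$r_n(\mathcal F)=\inf\Big\{\varepsilon:\ \sup_{f\in\mathcal F}P_f(|\hat I-I_f|>\varepsilon)\le\tfrac14\text{ for some }\hat I\Big\},$$

$$s_n(\mathcal F)=\inf\Big\{\varepsilon:\ \sup_{f\in\mathcal F}P_f(\ell(f,\hat\psi)>\varepsilon)\le\tfrac14\text{ for some }\hat\psi\Big\},$$

$$\omega_n(\mathcal F)=\sup\Big\{|I_f-I_g|:\ f,g\in\mathcal F,\ h^2(f,g)\le\tfrac1{10n}\Big\},\qquad \kappa_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_fK(f,\hat f).$$

In the last infimum $\hat f$ is any density estimator. The argument $\mathcal F$ is omitted when it is clear.

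### 2.3 Standard tools

Throughout, $\alpha=10^{-3}$ and $J=57$, so that $e^{-J/8}\le\alpha$.

**(T1)** If $f,g\in\mathcal F$ and $V(f^{\otimes n},g^{\otimes n})<1/2$, then $|I_f-I_g|\le2r_n$. Indeed, otherwise two disjoint events would have probability at least $3/4$ under $f$ and $g$, respectively. In particular, $\omega_n\le2r_n$.

**(T2)** Among $J$ independent trials, each successful with probability at least $3/4$, a majority succeed with probability at least $1-\alpha$ (Hoeffding's inequality). Taking medians, for each $\varepsilon>r_n$ we get an estimator from $m=Jn$ observations whose error exceeds $\varepsilon$ with probability at most $\alpha$.

**(T3)** With finitely many parameters and finitely many actions, the minimax risk over randomized rules equals the largest Bayes risk.

**(T4)** (Fan 1953) Let $\mathcal B$ be compact and convex, and let $\Psi$ be convex. If $\Lambda$ is concave in $\psi$ and continuous and affine in $g$, then $\sup_\Psi\min_{\mathcal B}\Lambda=\min_{\mathcal B}\sup_\Psi\Lambda$.

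**(T5)** (Le Cam 1986, Chapter 16) If $h^2(f,g)\ge\eta$ for all $f$ and $g$ in two convex sets of densities, then some test between the sets, based on $n$ observations, has both error probabilities at most $e^{-n\eta}$.

## 3 Main results

For a finitely supported prior $\pi$ on densities put

$$\bar f_\pi=\int f\,d\pi,\quad Q_\pi^m=\int f^{\otimes m}d\pi,\quad D_m(\pi)=K(Q^m_\pi,\bar f_\pi^{\otimes m}),\quad b(\pi)=\int K(f,\bar f_\pi)\,d\pi .$$

We begin by showing that, given the past, many future observations are nearly independent.

**Lemma 1** *Let $f$ be drawn from a finitely supported prior on a model $\mathcal H$, and let $\pi_t$ be the posterior after $t$ observations. Let $\tau$ be independent of $f$ and the data, and uniform on $\{N,\dots,2N-1\}$. Then for every $m$*

$$\mathbb E\,b(\pi_\tau)\le\kappa_N(\mathcal H),\qquad \mathbb E\,D_m(\pi_\tau)\le\frac{m^2\kappa_N(\mathcal H)}{2N}.$$

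*Proof* Write $\bar f_t=\bar f_{\pi_t}$. The number $b_t=\mathbb E\,b(\pi_t)$ is the Bayes risk for the loss $K$. It is finite, nonincreasing in $t$, and at most $\kappa_t(\mathcal H)$. This gives the first bound.

For every $i\ge0$ we have $\mathbb E\log(f/\bar f_t)(X_{t+i+1})=b_t$. Given the first $t$ observations, the next $m$ have density $\prod_{i=0}^{m-1}\bar f_{t+i}(X_{t+i+1})$. Therefore

$$\mathbb E\,D_m(\pi_t)=\sum_{i=0}^{m-1}(b_t-b_{t+i}).$$

By telescoping, $\sum_{t=N}^{2N-1}(b_t-b_{t+i})\le i\,b_N$. Summing over $i$ and dividing by $N$ gives the second bound. □

The next lemma does not require $\bar f_\pi$ to belong to the model.

**Lemma 2** *Let $T$ be a functional on $\mathcal F$, and let $\hat T$ be an estimator from $m$ observations with $P_f(|\hat T-T(f)|>\varepsilon)\le\alpha$ for all $f\in\mathcal F$. Let $\pi$ be a finitely supported prior on $\mathcal F$ with $D_{2m}(\pi)\le2\alpha^2$. Then there is a number $t$ such that every finitely supported prior $\nu$ on $\mathcal F$ satisfies*

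$$\nu(|T-t|>3\varepsilon)\le4\alpha+V(Q_\nu^m,\bar f_\pi^{\otimes m}). \tag{4}$$

*In particular, $\pi(|T-t|>3\varepsilon)\le5\alpha$.*

*Proof* By Pinsker's inequality, $V(Q^{2m}_\pi,\bar f_\pi^{\otimes2m})\le\alpha$. Apply $\hat T$ to the two halves of a sample of size $2m$. The two values differ by more than $2\varepsilon$ with probability at most $2\alpha$ under $Q_\pi^{2m}$, and hence at most $3\alpha$ under $\bar f_\pi^{\otimes 2m}$.

Under the latter law the two values are independent. So for some $t$ the event $|\hat T-t|>2\varepsilon$ has probability at most $3\alpha$ under $\bar f_\pi^{\otimes m}$. If $|T(f)-t|>3\varepsilon$, then either this event occurs or $|\hat T-T(f)|>\varepsilon$. This proves (4). □

We first prove a comparison for a general convex functional on an arbitrary sample space. Let $\mathcal F$ be a convex, $L^1$-compact set of densities and let

$$T(f)=\sup_{\psi\in\Psi}\Lambda(\psi,f)<\infty ,$$

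where $\Psi$ is convex and $\Lambda$ is concave in $\psi$ and continuous and affine in $f$. Define $r_n$ and $s_n$ as before, with $T$ in place of $I$ and with the loss $\ell=T-\Lambda$. Facts (T1) and (T2) remain valid.

**Proposition 1** *If $N\ge J^2\alpha^{-3}n^2\kappa_N(\mathcal F)$, then $s_{2N}(\mathcal F)\le50\,r_n(\mathcal F)$.*

*Proof* Fix $\varepsilon>r_n$ and take $m=Jn$ and $\hat T$ from (T2). Put $\zeta=\alpha/(m+2N)$. Cover $\mathcal F$ by finitely many compact convex sets

$$\mathcal B_j=\{g\in\mathcal F:V(g,f_j)\le\zeta\},\qquad f_j\in\mathcal F.$$

By (T1), $|T(g)-T(f_j)|\le2\varepsilon$ on $\mathcal B_j$. Let $\ell_j(\psi)=\sup_{g\in\mathcal B_j}\ell(g,\psi)\ge0$.

Consider the problem of finding $\psi$ with $\ell_j(\psi)\le50\varepsilon$ from $2N$ observations of $f_j$, where $j$ is unknown. An action $\psi$ matters only through the set of indices for which it succeeds, so there are effectively finitely many actions. We bound the Bayes error for an arbitrary prior on the $f_j$.

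By Lemma 1 and Markov's inequality, the posterior $\pi=\pi_\tau$ satisfies $D_{2m}(\pi)\le2\alpha^2$ with probability at least $1-\alpha$. Suppose that it does, and take $t$ from Lemma 2. Let

$$A=\{j:|T(f_j)-t|\le3\varepsilon\},\qquad p=\pi(A^c)\le5\alpha,\qquad \nu=\pi(\cdot\mid A),\qquad P=\bar f_\pi^{\otimes m}.$$

Let $H$ be the binary entropy. For any two laws $Q,Q'$ we have

$$K((1-p)Q+pQ',P)\ge(1-p)K(Q,P)+pK(Q',P)-H(p).$$

Moreover, $K(Q_\nu^m,P)=D_m(\nu)+K(\bar f_\nu^{\otimes m},P)$. Hence

$$K(\bar f_\nu^{\otimes m},P)\le\frac{2\alpha^2+H(5\alpha)}{1-5\alpha}<0.04,$$

and so $V(\bar f_\nu^{\otimes m},P)<1/4$.

The set $\mathcal B=\sum_j\nu_j\mathcal B_j$ is a compact convex subset of $\mathcal F$. Each $g\in\mathcal B$ satisfies $V(g,\bar f_\nu)\le\zeta$, so that $V(g^{\otimes m},P)<1/2$. Applying (4) to the point mass at $g$ gives $T(g)\ge t-3\varepsilon$. By (T4) there is $\psi\in\Psi$ with

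$$\sum_j\nu_j\min_{\mathcal B_j}\Lambda(\psi,\cdot)=\min_{\mathcal B}\Lambda(\psi,\cdot)\ge t-4\varepsilon .$$

On the other hand, $T\le t+5\varepsilon$ on $\mathcal B_j$ for $j\in A$. Thus $\sum_j\nu_j\ell_j(\psi)\le9\varepsilon$. By Markov's inequality the Bayes error is at most $\alpha+5\alpha+9/50<0.19$.

By (T3), some rule has error at most $0.2$ at every $f_j$. Under $g\in\mathcal B_j$ this rule gives $\ell(g,\hat\psi)\le50\varepsilon$ with probability at least $0.8-2N\zeta>3/4$. □

To apply the proposition we need bounds on $\kappa_N$. The following lemma is proved at the end of the section.

**Lemma 3** *(a) $\kappa_N(\mathcal D_L)\le2(L/N^2)^{1/3}$.*

*(b) If $\mathcal H\subset\mathcal E_M$ and $\|\rho_f-\rho_g\|^2\le S$ for all $f,g\in\mathcal H$, then $\kappa_N(\mathcal H)\le2(e^{\sqrt M}S/N^2)^{1/3}$.*

**Theorem 1** *There is an absolute constant $C$ such that for every closed convex $\mathcal F\subset\mathcal D_L$*

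$$s_N(\mathcal F)\le50\,r_n(\mathcal F)\qquad\text{whenever}\quad N\ge\max(2,CL^{1/5}n^{6/5}).$$

*Proof* By Section 2.1, Proposition 1 applies to $T(f)=I_f$. By Lemma 3(a), its condition holds for $\lfloor N/2\rfloor$ as soon as $\lfloor N/2\rfloor^{5/3}\ge2J^2\alpha^{-3}L^{1/3}n^2$. □

*Remark 1* The estimator in Theorem 1 takes values in $C_c^1(0,1)$. Suppose that $f$ vanishes at both endpoints, so that $I_f$ is the information for location. The efficacy of the estimating function $\psi$ is then at least

$$\Big(\int\psi f'\Big)^2\Big/\int\psi^2f\ \ge\ \Lambda(\psi,f)=I_f-\ell(f,\psi).$$

Thus, with probability at least $3/4$, a training sample of size $N$ gives a procedure which loses at most $50\varepsilon$ of the information, for any $\varepsilon>r_n$.

We now turn to models bounded away from zero. Here $L$ can be replaced by the score risk itself, and convexity is not needed.

**Theorem 2** *Let $\mathcal G\subset\mathcal E_M$ be arbitrary. Let $\mathcal F$ contain $\mathcal G$ and at least one midpoint of each pair of elements of $\mathcal G$. There is an integer $C\ge2$, depending only on $M$, such that $N\ge Cn^{6/5}s_N(\mathcal G)^{1/5}$ implies*

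$$s_{CN}(\mathcal G)\le C\Big\{r_n(\mathcal F)+\big(s_N(\mathcal G)/N^2\big)^{1/3}\Big\}.$$

One may take $\mathcal F=\mathcal G$ if $\mathcal G$ is convex or is an exponential family with a convex parameter set. If $\mathcal G$ consists of densities $f_\theta$ with at most $d$ nonzero coefficients, then $\mathcal F$ needs only densities with at most $2d$. The proof uses one more lemma, also proved at the end of the section.

**Lemma 4** *Let $f,g\in\mathcal E_M$, let $\mu$ be one of their midpoints, and let $\mu_0=(f+g)/2$. With a constant depending only on $M$,*

$$\|\rho_f-\rho_g\|^2\le C\Big\{\frac{I_f+I_g}2-I_\mu+Ch^2(f,g)\Big\},\qquad h^2(\mu,\mu_0)\le Ch^3(f,g). \tag{5}$$

*Proof of Theorem 2* Constants depend only on $M$ and may change from line to line. We may assume that $S=2s_N(\mathcal G)>0$. The estimator $\hat\psi=0$ shows that $S\le C$. Fix $\varepsilon>r_n(\mathcal F)$ and take $m=Jn$ and $\hat I$ from (T2). For each pair $f,g\in\mathcal G$ choose a midpoint $\mu(f,g)\in\mathcal F$.

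*Step 1: discretization.* Choose a finite set $\mathcal N\subset\mathcal G$ such that every $f\in\mathcal G$ has some $f^\circ\in\mathcal N$ with $h^2(f,f^\circ)\le\zeta$. For small $\zeta$, both $f$ and $\mu(f,f^\circ)$ are within $1/(10n)$ of $f^\circ$ in $h^2$, by the second inequality in (5). By (T1) their Fisher informations are within $2\varepsilon$ of $I_{f^\circ}$. If also $\zeta\le\varepsilon$, the first inequality in (5) gives

$$\|\rho_f-\rho_{f^\circ}\|^2\le C\varepsilon. \tag{6}$$

*Step 2: localization.* Using $JN$ observations, compute $J$ independent copies of an estimator which has loss at most $S$ with probability at least $3/4$ on $\mathcal G$. Let $\mathcal H$ be the set of $g\in\mathcal N$ for which a majority of the copies satisfy $\ell(g,\hat\psi)\le S$. If the true density lies in $\mathcal N$, then by (T2) it lies in $\mathcal H$ with probability at least $1-\alpha$.

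Any two elements of $\mathcal H$ share a copy, so their scores are within $CS$ of each other in squared norm. By Lemma 3(b),

$$\kappa_N(\mathcal H)\le\kappa:=C(S/N^2)^{1/3}.$$

If the constant in the theorem is large enough, then $N\ge m^2\kappa/\alpha^3$. It also makes

$$m\kappa^{3/2}\le CnS^{1/2}/N\le Cn^{6/5}S^{1/5}/N$$

as small as we wish.

*Step 3: estimation on $\mathcal H$.* Fix a nonempty $\mathcal H$ and a prior on it, and take $2N$ new observations. Draw $g$ from the posterior $\pi=\pi_\tau$ and report $\rho_g$. By Lemma 1, with probability at least $1-2\alpha$,

$$D_{2m}(\pi)\le2\alpha^2\qquad\text{and}\qquad b(\pi)\le\kappa/\alpha.$$

Condition on such a posterior. Then $g$ and the true density $f$ are independent draws from $\pi$. We have $\mathbb Eh^2(f,g)\le4\,\mathbb Eh^2(f,\bar f_\pi)\le2b(\pi)$, and therefore

$$P\big(h^2(f,g)>2\kappa/\alpha^2\big)\le\alpha. \tag{7}$$

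Let $\nu_0$ and $\nu$ be the laws of $(f+g)/2$ and of $\mu=\mu(f,g)$. A sample from $Q^m_{\nu_0}$ is generated by tossing a coin for each observation to choose between $f$ and $g$. Given the coins, it consists of two independent blocks. The law of each block is a marginal of $Q^{2m}_\pi$, so it is within $\alpha$ in total variation of a power of $\bar f_\pi$. Thus $V(Q^m_{\nu_0},\bar f_\pi^{\otimes m})\le2\alpha$. By (5) and (7),

$$V(Q_\nu^m,Q^m_{\nu_0})\le\alpha+C(m\kappa^{3/2})^{1/2}\le2\alpha .$$

Now apply Lemma 2 to $\pi$ and to $\nu$. Outside an event of probability $5\alpha+5\alpha+8\alpha$, all of $I_f$, $I_g$ and $I_\mu$ are within $3\varepsilon$ of the same number $t$. Together with (5) and (7), this shows that

$$\|\rho_f-\rho_g\|^2\le C(\varepsilon+\kappa) \tag{8}$$

fails with total Bayes probability at most $21\alpha$. By (T3), some rule achieves (8) with probability at least $1-22\alpha$ for every $f\in\mathcal H$.

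*Step 4: conclusion.* Steps 2 and 3 use $(J+2)N$ observations and succeed with probability at least $1-23\alpha$ on $\mathcal N$. Take $\zeta$ so small that $\{2(J+2)N\zeta\}^{1/2}\le\alpha$. Under any $f\in\mathcal G$, the output then satisfies (8) for $f^\circ$ with probability at least $1-24\alpha$. By (6), its loss at $f$ is at most $C(\varepsilon+\kappa)$. □

**Corollary 1** *(a) Let $\mathcal F\subset\mathcal D_L$ be closed and convex, and let $\gamma>0$. If $r_n=O(n^{-\gamma})$, then $s_n=O(n^{-5\gamma/6})$.*

*(b) Let $\mathcal G$ and $\mathcal F$ be as in Theorem 2, and let $0<\gamma\le1$. If $r_n(\mathcal F)=O(n^{-\gamma})$, then $s_n(\mathcal G)=O(n^{-5\gamma/(6-\gamma)})$.*

*Proof* Part (a) is immediate from Theorem 1. For (b) let $\beta=5\gamma/(6-\gamma)$, so that $\gamma(5+\beta)/6=\beta\le1$. Let $C$ be the constant of Theorem 2. We show by induction over $N=1,C,C^2,\dots$ that $s_N\le BN^{-\beta}$ for a large $B$. This holds for $N=1$ because $s_1\le Me^{\sqrt M}$.

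Assume it for $N$ and put $x=C^{-5/6}B^{-1/6}N^{(5+\beta)/6}$. If $x\ge1$, apply Theorem 2 with $n=\lfloor x\rfloor$. If $x<1$, use $s_{CN}\le Me^{\sqrt M}x^{-\gamma}$. In both cases

$$s_{CN}\le C'\big(B^{\gamma/6}N^{-\beta}+B^{1/3}N^{-(2+\beta)/3}\big),$$

with $C'$ independent of $B$ and $N$. Since $(2+\beta)/3\ge\beta$, this is at most $B(CN)^{-\beta}$ when $B$ is large. Monotonicity of $s_N$ completes the proof. □

*Remark 2* These results turn lower bounds for function estimation into lower bounds for functionals. If $s_N(\mathcal G)\asymp N^{-\beta}$ with $0<\beta<1$, then Theorem 2 with $N\asymp n^{6/(5+\beta)}$ gives $r_n(\mathcal F)\ge cn^{-6\beta/(5+\beta)}$ for large $n$. For $\beta=2(\sigma-1)/(2\sigma+1)$ this is the exponent $4(\sigma-1)/(4\sigma+1)$ of Birgé and Massart (1995).

Similarly, if $\kappa_N\asymp s_N\asymp N^{-a}$ in Proposition 1, then $r_n\ge cn^{-2a/(1+a)}$. For $T(f)=\int f^2$ and $a=2\sigma/(2\sigma+1)$ this is the exponent $4\sigma/(4\sigma+1)$ of Bickel and Ritov (1988).

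*Remark 3* Some closure assumption is needed. The model consisting of the two densities $1\pm\sin(2\pi kx)/(2k)$ has $r_n=0$, whereas $s_N\ge c$ for $N\le ck^2$.

We next prove the converse inequality.

**Theorem 3** *For every convex $\mathcal F\subset\mathcal D_L$ we have $r_{153n}\le3(\omega_n+s_n)$.*

*Proof* Fix $S>s_n$ and put $\Delta=2(\omega_n+S)$. Choose a finite $\mathcal N\subset\mathcal F$ which is $\zeta$-dense in $V$, where $\zeta=\alpha/(51n)$. Suppose first that the true density $f$ lies in $\mathcal N$.

From $n$ observations compute a score estimator $\hat\psi$ for which the set $\mathcal H=\{g\in\mathcal N:\ell(g,\hat\psi)\le S\}$ contains $f$ with probability at least $3/4$. For each nonempty value of $\mathcal H$ fix one function $\psi$ whose loss is at most $S$ on $\mathcal H$. On the convex hull $\mathcal P$ of $\mathcal H$ the functional $\Lambda=\Lambda(\psi,\cdot)$ is affine. By (3) and convexity,

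$$0\le I_g-\Lambda(g)\le S\qquad(g\in\mathcal P).$$

Hence $|\Lambda(g)-\Lambda(g')|<\Delta$ whenever $g,g'\in\mathcal P$ and $h^2(g,g')\le1/(10n)$.

Suppose that $\Lambda(g')-\Lambda(g)\ge i\Delta$ for an integer $i\ge1$. Applying the last statement to $g$ and $g+(g'-g)/i$, and using convexity of $h^2$, we get $h^2(g,g')\ge i/(10n)$. By (T5), for all integers $j<l$ there is a test between

$$\mathcal P\cap\{\Lambda\le j\Delta\}\qquad\text{and}\qquad\mathcal P\cap\{\Lambda\ge l\Delta\}$$

which uses $50n$ new observations and has errors at most $e^{-5(l-j)}$. If one of the sets is empty, the test decides for the other. Let $\hat l$ be the largest $l$ for which all the tests $(j,l)$ with $j<l$ decide for the upper set. If there is no such largest integer, or if $\mathcal H$ is empty, put $\hat l=0$.

Let $f\in\mathcal H$ and $l_0\Delta\le\Lambda(f)<(l_0+1)\Delta$. The tests $(j,l_0)$ and $(l_0+1,l)$ are all correct with probability at least $1-2\sum_{i\ge1}e^{-5i}>0.98$. In that case $\hat l\in\{l_0,l_0+1\}$, and so $|\hat l\Delta-I_f|\le\Delta+S$.

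Passing from $\mathcal N$ to $\mathcal F$ adds at most $\omega_n$ to the error and $\alpha$ to the failure probability. So $51n$ observations give error at most $3(\omega_n+S)$ with failure probability below $0.28$. The median of three independent copies fails with probability below $1/4$. □

Theorems 1 and 3 together with (T1) prove (2). It remains to prove the two lemmas.

*Proof of Lemma 3* Let $g=1$ in case (a), and let $g$ be any element of $\mathcal H$ in case (b). Divide $[0,1]$ into $k$ equal intervals $B_j$. Let $p_j=\int_{B_j}f$, and let $f_j$ and $g_j$ be the conditional densities on $B_j$. If $N_j$ observations fall in $B_j$, put $\hat p_j=(N_j+1)/(N+k)$ and $\hat f=\sum_j\hat p_jg_j$. Then

$$K(f,\hat f)=K(p,\hat p)+\sum_jp_jK(f_j,g_j).$$

Jensen's inequality and $\mathbb E(N_j+1)^{-1}\le\{(N+1)p_j\}^{-1}$ give

$$\mathbb EK(p,\hat p)\le\log\frac{N+k}{N+1}\le\frac{k-1}N.$$

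In case (a), for $p_j>0$,

$$p_jK(f_j,g_j)\le\int_{B_j}\frac{(f-kp_j)^2}{kp_j}\le\frac1{k^2p_j}\Big(\int_{B_j}|f'|\Big)^2\le\frac1{k^2}\int_{B_j}\rho_f^2f.$$

In case (b), let $o_j$ be the oscillation of $\log(f/g)$ on $B_j$. Then $K(f_j,g_j)=\int_0^1t\,\mathrm{Var}_t(\log(f/g))\,dt\le o_j^2/8$, where the variance is taken under the density proportional to $f_j^tg_j^{1-t}$. Moreover, $o_j^2\le k^{-1}\int_{B_j}(\rho_f-\rho_g)^2$ and $p_j\le e^{\sqrt M}/k$.

So the risk is at most $(k-1)/N+R/k^2$, with $R=L$ in case (a) and $R=e^{\sqrt M}S$ in case (b). Take $k=\max(1,\lceil(RN)^{1/3}\rceil)$. □

*Proof of Lemma 4* Put $\xi=\log(f/g)$ and $h=h(f,g)$. For $\mu=\mu_0$ the claims follow from the identity

$$\frac{I_f+I_g}2-I_{\mu_0}=\frac12\int\xi'^2\frac{fg}{f+g}.$$

Now let $\mu=\sqrt{fg}/(1-h^2)$. Its score is $\bar\rho=(\rho_f+\rho_g)/2$, and

$$\mu_0-\mu=\tfrac12(\sqrt f-\sqrt g)^2-h^2\mu. \tag{9}$$

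The function $\xi$ has a zero, so $\|\xi\|_\infty^2\le2\|\xi\|\|\xi'\|\le Ch\|\xi'\|$. Expanding the squares gives

$$\frac{I_f+I_g}2-I_\mu=\frac14\int\xi'^2\mu_0+\frac12\int\bar\rho\,\xi'(f-g)+\int\bar\rho^2(\mu_0-\mu).$$

The first term is at least $c\|\xi'\|^2$. By (9) the third is at least $-Ch^2$. By Young's inequality the second is bounded in absolute value by

$$C\|\xi'\|\|\xi\|_\infty\le C\|\xi'\|^{3/2}h^{1/2}\le\tfrac c2\|\xi'\|^2+Ch^2.$$

This proves the first inequality in (5). Finally, (9) and $\|\xi'\|\le2\sqrt M$ give

$$h^2(\mu,\mu_0)\le C\|\mu-\mu_0\|^2\le C(\|\xi\|_\infty^2h^2+h^4)\le Ch^3 .\qquad □$$

## 4 Examples

In this section we show that none of the exponents above can be improved.

**Theorem 4** *Let $0<\gamma\le1/2$ and $0<\beta<1/2$. There are closed convex models with the following properties.*

*(a) A model in some $\mathcal D_L$ with $r_n=O(n^{-\gamma})$ and $s_n\ge n^{-5\gamma/6-o(1)}$.*

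*(b) A model in some $\mathcal E_M$ with $r_n=O(n^{-\gamma})$ and $s_n\ge n^{-5\gamma/(6-\gamma)-o(1)}$.*

*(c) A model in some $\mathcal D_L$ with $s_n\le n^{-\beta+o(1)}$, $r_n\ge n^{-\beta-o(1)}$ and $\omega_n=O(n^{-\beta'})$ for some $\beta'>\beta$.*

Parts (a) and (b) show that Corollary 1 is sharp, and that its second part fails when densities may vanish. Part (c) shows that the term $s_n$ in Theorem 3 cannot be dropped, nor evaluated at a higher power of $n$.

### 4.1 A common construction

Place consecutive intervals of lengths $1/(4i^2)$, $i\ge1$, in $[0,1/2]$, and call them blocks. Divide block $i$ into $k_i=2^i$ cells of equal length $d_i$, so that $d_i=k_i^{-1+o(1)}$. On each cell use an affine coordinate $u\in[-3/2,3/2]$. The model consists of the densities

$$f_a=f_0\Big(1+\sum_{i,j}a_{ij}v_{ij}\Big),\qquad |a_{ij}|\le1,$$

where $v_{ij}$ is supported on cell $j$ of block $i$. As functions of $u$, $f_0$ is even and $v_{ij}$ is odd, and neither depends on $j$. We require that $|v_{ij}|\le1/2$ and that $v_{ij}$ be piecewise smooth, with jumps only at zeros of $f_0$. The model is convex and compact. Put

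$$\chi_i=\int f_0v_{ij}^2,\qquad e_i=k_i\int f_0v_{ij}'^2 .$$

In each example $I_{f_0}<\infty$ and $\sum_ie_i<\infty$. By parity,

$$I_{f_a}=I_{f_0}+\sum_i\frac{e_i}{k_i}\sum_jq_i(a_{ij}),\qquad q_i(a)=\frac{k_i}{e_i}\int\frac{a^2f_0v_{ij}'^2}{1-a^2v_{ij}^2}. \tag{10}$$

The functions $q_i$ are uniformly bounded and uniformly Lipschitz on $[-1,1]$.

Under $f_a$ we have $\mathbb Ev_{ij}(X)=a_{ij}\chi_i$ and $\mathbb Ev_{ij}^2(X)=\chi_i$. Let $\hat a_{ij}$ be the sample mean of $v_{ij}/\chi_i$, truncated to $[-1,1]$. Then

$$\mathbb E(\hat a_{ij}-a_{ij})^2\le\min\{4,(n\chi_i)^{-1}\}. \tag{11}$$

*A lower bound for the score.* We claim that

$$s_N\ge e_i/10\qquad\text{if}\quad N\chi_i\le1/200. \tag{12}$$

We use Assouad's argument. Let the coefficients of block $i$ be independent random signs, and let all other coefficients be zero. On a given cell the two possible scores differ by $2v_{ij}'/(1-v_{ij}^2)$. Guess the sign whose score is nearer to $\hat\psi$ in $L^2(f_0)$ on that cell. Since $f_a\ge f_0/2$, every wrong guess contributes at least $e_i/(2k_i)$ to the loss.

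Changing one sign changes the density by at most $\chi_i$ in $h^2$. So each guess is wrong with probability at least $0.45$. The fraction of wrong guesses therefore exceeds $0.2$ with probability at least $0.25/0.8>1/4$, which proves (12).

*An upper bound for the information.* Let $n_i=1/(\chi_i\sqrt{k_i})\ge1$. Suppose that

$$|v_{ij}|\le\eta_i\ \text{ wherever }v'_{ij}\ne0,\qquad\eta_i^4\le C\chi_i,\qquad e_i\le Ci^{-2}n_i^{-\gamma}. \tag{13}$$

We claim that $r_n=O(n^{-\gamma})$. Write $q_i(a)=a^2+z_i(a)$, where $z_i$ has Lipschitz constant at most $C\eta_i^2$.

For a block with $n_i\le n$, estimate $k_i^{-1}\sum_ja_{ij}^2$ by the unbiased $U$-statistic with kernel $(k_i\chi_i^2)^{-1}\sum_jv_{ij}(x)v_{ij}(y)$. For $n\ge2$ its variance is at most

$$\frac4{nk_i\chi_i}+\frac4{n^2k_i\chi_i^2}\le\frac{8n_i}n .$$

Estimate $z_i(a_{ij})$ by $z_i(\hat a_{ij})$. By (11) and (13) the mean absolute error is at most $Cn^{-1/2}$. Omit the blocks with $n_i>n$. The total mean absolute error in (10) is then at most

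$$C\sum_ie_i\min\{1,(n_i/n)^{1/2}\}\le C\sum_ie_i(n_i/n)^\gamma\le Cn^{-\gamma}.$$

### 4.2 Proof of Theorem 4(a) and (b)

For (a) let $f_0=d_i^2\cos^2(\pi u)$ on the cells of block $i$, and let $f_0=0$ on the rest of $[0,1/2]$. On $[1/2,1]$ let $f_0$ be the multiple of $\sin^2(2\pi x)$ which makes it a density. A cell contributes $18\pi^2d_i$ to $I_{f_0}$, so $I_{f_0}$ is finite. Put

$$v_{ij}=\tfrac12\operatorname{sign}u\quad\text{for }|u|>\tfrac12,\qquad v_{ij}=d_i\sin(\lambda_iu)\quad\text{for }|u|\le\tfrac12 .$$

Each cell thus consists of three bumps separated by zeros. The weights of the outer two carry information about $a_{ij}$ without affecting the score.

We have $\chi_i\asymp d_i^3$ for any $\lambda_i$. As $\lambda_i$ runs over $(0,\infty)$, $e_i$ takes every positive value. Choose $\lambda_i$ so that $e_i=i^{-2}(d_i^3\sqrt{k_i})^\gamma$. Then (13) holds with $\eta_i=d_i$, and

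$$\chi_i=k_i^{-3+o(1)},\qquad e_i=\chi_i^{5\gamma/6+o(1)}.$$

Given $N$, take the smallest $i$ with $N\chi_i\le1/200$. Then $\chi_i=N^{-1+o(1)}$, and (12) proves (a).

For (b) let $f_0=1$ and $v_{ij}=\eta_i\sin(2\pi u/3)$. Here

$$\chi_i=\eta_i^2d_i/2,\qquad e_i=2\pi^2k_i\eta_i^2/d_i,\qquad\text{so that}\qquad\chi_i=e_id_i^2/(4\pi^2k_i).$$

Choose $\eta_i$ so that $e_i^{1-\gamma}=i^{-2}d_i^{2\gamma}k_i^{-\gamma/2}$. Then $\eta_i^2\le d_i\le1/8$ and $e_i\asymp i^{-2}n_i^{-\gamma}$, so (13) holds. The densities are at least $1/2$, and

$$e_i=k_i^{-5\gamma/(2-2\gamma)+o(1)},\qquad\chi_i=k_i^{-(6-\gamma)/(2-2\gamma)+o(1)}.$$

Hence $e_i=\chi_i^{5\gamma/(6-\gamma)+o(1)}$, and (12) proves (b). □

### 4.3 Proof of Theorem 4(c)

Take $f_0$ as in (a), but multiply it by $k_i^{-3\beta/(1-\beta)}$ on block $i$ and adjust the constant on $[1/2,1]$. Let $v_{ij}=u/3$. Then

$$\chi_i=k_i^{-3/(1-\beta)+o(1)},\qquad e_i=\chi_i^{\beta+o(1)},$$

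and a cell of block $i$ has probability at most $C\chi_i$ for every $a$. The function $q=q_i$ does not depend on $i$. It is not a polynomial, because all its even Taylor coefficients of positive order are positive.

By (11), the score of $f_{\hat a}$ has expected loss at most

$$C\sum_ie_i\min\{1,(n\chi_i)^{-1}\}=n^{-\beta+o(1)}.$$

This bounds $s_n$.

Next, $h^2(f_a,f_{a'})\ge c\sum_{i,j}\chi_i(a_{ij}-a_{ij}')^2$. By (10) and the Cauchy–Schwarz inequality, for $\beta'\le1/2$,

$$\omega_n\le C\sum_ie_i\min\{1,(nk_i\chi_i)^{-1/2}\}\le Cn^{-\beta'}\sum_i\chi_i^{\beta-\beta'+o(1)}k_i^{-\beta'}.$$

The last series converges if $\beta'$ is slightly larger than $\beta$.

For the lower bound on $r_n$ we match moments, as in Lepski et al. (1999). Fix an integer $p\ge1$. By the Hahn–Banach theorem there are two laws on $[-1,1]$ with equal moments up to order $p$, under which the means of $q$ differ by some $c_p>0$. Draw the coefficients of block $i$ independently from one of these laws, and set all other coefficients to zero.

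The two mixture densities of the sample agree wherever no cell of block $i$ contains more than $p$ observations. Their total variation distance is therefore at most $k_i(Cn\chi_i)^{p+1}$. Take the smallest $i$ for which this bound is at most $1/10$. Then $i\to\infty$ as $n\to\infty$. Since $k_i\chi_i\le1$, we also have $\chi_i\ge n^{-1-1/p-o(1)}$.

By (10) and Chebyshev's inequality, under each prior $I_{f_a}$ lies within $c_pe_i/4$ of its mean with probability tending to one. The two means differ by $c_pe_i$. An estimator with error below $c_pe_i/4$ would thus give a test with both error probabilities at most $1/4+o(1)$, which is impossible at total variation distance $1/10$. Hence, for large $n$,

$$r_n\ge c_pe_i/4\ge n^{-\beta(1+1/p)-o(1)}.$$

The model does not depend on $p$, so letting $p\to\infty$ proves (c). □
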